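\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\nys}[1]{K\langle #1\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\cost}{cost}

\title{Query-Optimal Deterministic Kernel Approximation via Ridge Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods scale to large data sets by approximating the $n\times n$ kernel matrix from few of its entries, and the best guarantees for this task rely on random sampling. We show that randomness is not needed. Given entry access to a positive semidefinite matrix $K$ and an integer $k$, we deterministically select $O(k)$ columns whose Nystr\"om approximation has spectral error at most $\frac1k\sum_{j>k}\sigma_j(K)$, using $O(nk)$ queries and $O(nk^2)$ time. For entries bounded by $1$, this gives error $\epsilon n$ from $O(n/\epsilon)$ queries. It improves the $O(n/\epsilon^2)$ bound of Bhattacharjee, Dexter, Musco, Ray, Sachdeva and Woodruff and answers their open question. We prove that $n/\epsilon$ is optimal, and that non-adaptive deterministic algorithms need $\Omega(n/\epsilon^2)$ queries. For kernel ridge regression and kernel $k$-means, our algorithm meets the known lower bounds for randomized algorithms, closing a logarithmic gap. We also determine where derandomization stops. Relative-error rank-$k$ approximation at fixed accuracy takes $\Theta(nk)$ deterministic queries in trace norm, but $\Theta(n^{3/2}k^{1/2})$ in Frobenius norm, where $\wt O(nk)$ randomized queries suffice.
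\end{abstract}

\section{Introduction}

Kernel ridge regression, Gaussian process inference, kernel PCA and kernel clustering all operate on a positive semidefinite (PSD) matrix $K\in\R^{n\times n}$ of pairwise similarities. Each entry costs one evaluation of the kernel function, so even writing down $K$ is too expensive on a large data set. The usual remedy is the Nystr\"om method~\cite{ws01}, which reads a few columns of $K$ and extrapolates the rest.

The theory of this method is built on random sampling. Columns are drawn uniformly~\cite{b13}, by ridge leverage scores~\cite{am15,mm17}, or by the diagonal of the current residual~\cite{cetw25}. The standard deterministic rule, greedy pivoting on the largest residual diagonal entry~\cite{fs01}, has no comparable guarantee. For example, let $K$ have two diagonal blocks of order $n/2$, one equal to the identity and the other with all entries $1/2$. Greedy pivoting spends $n/2$ columns on the first block, and its spectral error stays at $n/4$.

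This paper asks how many entries a deterministic algorithm has to read. We use the following model.

\begin{definition}[Entry Queries]
An algorithm knows $n$ and accesses a symmetric matrix $K\in\R^{n\times n}$ through queries. The query $\{i,j\}$ returns $K_{i,j}$. The algorithm is \emph{non-adaptive} if its queries are fixed in advance, and \emph{adaptive} if they may depend on earlier answers.
\end{definition}

\begin{definition}[Spectral Approximation]\label{def:spectral}
Given $\epsilon\in(0,1)$ and query access to a PSD matrix $K\in\R^{n\times n}$ with entries in $[-1,1]$, find $\wt K$ such that
\begin{align*}
\|K-\wt K\|\le\epsilon n .
\end{align*}
\end{definition}

Uniform column sampling solves this problem with $\wt O(n/\epsilon)$ non-adaptive queries (see~\cite{mm17,bmr26}). Bhattacharjee, Dexter, Musco, Ray, Sachdeva and Woodruff~\cite{bdm+24} gave a deterministic solution with $O(n/\epsilon^2)$ queries, which reads $K$ on the edges of an expander. They also obtained $\wt O(n/\epsilon)$ when all entries lie in $\{-1,0,1\}$, in which case $K$ consists of disjoint rank-one blocks. They left open whether $\wt O(n/\epsilon)$ deterministic queries suffice for general PSD matrices.

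In learning problems the spectrum of $K$ usually decays, and one wants a cost that reflects this. The stronger goal is the following.

\begin{definition}[Nystr\"om Approximation at Level $\lambda$]\label{def:nystrom}
For $S\subseteq[n]$, let $\nys{S}:=K_{*,S}K_{S,S}^\dagger K_{S,*}$, with $\nys{\emptyset}:=0$. Given $\lambda>0$ and query access to a PSD matrix $K$, find $S$ such that $\|K-\nys{S}\|\le\lambda$. The cost is measured in terms of the effective dimension
\begin{align*}
d_\lambda:=\tr\big(K(K+\lambda I)^{-1}\big).
\end{align*}
\end{definition}

Musco and Musco~\cite{mm17} solve this problem with $O(d_\lambda\log d_\lambda)$ random columns and $O(nd_\lambda\log d_\lambda)$ queries. We know of no earlier deterministic query bound that is nearly linear in $nd_\lambda$.

\subsection{Our Result}

One algorithm solves both problems, with no randomness and no logarithmic factors.

\begin{theorem}[Informal Version of Theorem~\ref{thm:main} and Corollary~\ref{cor:apps}]\label{thm:informal_main}
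A deterministic algorithm solves the problem of Definition~\ref{def:spectral} with $O(n/\epsilon)$ queries and $O(n/\epsilon^2)$ time. For $d_\lambda\ge1$, it solves the problem of Definition~\ref{def:nystrom} with $O(d_\lambda)$ columns, $O(nd_\lambda)$ queries and $O(nd_\lambda^2)$ time, without knowing $d_\lambda$.
\end{theorem}

The first statement answers the question of~\cite{bdm+24}. The second improves the randomized bound of~\cite{mm17} as well. In particular, it gives $(1+\epsilon)$-approximate kernel ridge regression with $O(nd_\lambda/\epsilon)$ queries and kernel $k$-means with $O(nk/\epsilon)$ queries. Fern\'andez, Woodruff and Yasuda~\cite[Theorems 3.1 and 4.5]{fwy19} proved worst-case lower bounds of exactly these orders for randomized algorithms. The upper bounds they compare with are larger by factors $\log(d_\lambda/\epsilon)$ and $\log(k/\epsilon)$.

Our algorithm is adaptive, and it has to be.

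\begin{theorem}[Informal Version of Theorem~\ref{thm:lower}]
For the problem of Definition~\ref{def:spectral}, deterministic algorithms need $\Omega(\min\{n/\epsilon,n^2\})$ queries. Non-adaptive deterministic algorithms need $\Omega(\min\{n/\epsilon^2,n^2\})$ queries.
\end{theorem}

The expander bound of~\cite{bdm+24} was known to be tight when $\wt K$ is required to be sparse. We show that it is tight for every non-adaptive deterministic method, whatever the form of its output. Thus either randomness or adaptivity gives a nearly linear dependence on $1/\epsilon$, and at least one of them is required.

Next we consider relative-error low-rank approximation, where the cost of determinism depends on the norm.

\begin{theorem}[Informal Version of Theorem~\ref{thm:lowrank}]
Fix a small constant $\epsilon>0$, and let $1\le p<\infty$ and $k\le\epsilon n$. The deterministic query complexity of $(1+\epsilon)$-approximate rank-$k$ approximation of a PSD matrix in Schatten $p$-norm is $\Theta(n^{2-1/p}k^{1/p})$. For $p=1$ it is $\Theta(nk/\epsilon)$, uniformly in $\epsilon$.
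\end{theorem}

For the Frobenius norm, $\wt O(nk/\epsilon)$ randomized queries suffice~\cite{mw17,bcw20}. So every derandomization of those algorithms must lose a factor of about $\sqrt{n/k}$.

Finally, \cite{bdm+24} also studies symmetric matrices $A$ that need not be PSD, with allowed error $\epsilon\max\{n,\|A\|_{S_1}\}$. They give a deterministic upper bound of $\wt O(n/\epsilon^4)$, a non-adaptive lower bound of $\Omega(n/\epsilon^4)$, and an adaptive lower bound of $\Omega(n/\epsilon^2)$. Theorem~\ref{thm:indefinite} raises the last bound to $\Omega(n/\epsilon^4)$. Without positive semidefiniteness, adaptivity therefore saves at most logarithmic factors.

\subsection{Related Work}

\paragraph{Kernel Query Complexity.}
Lower bounds for learning from few kernel entries were proved in~\cite{cms15,fwy19}. Sublinear-time low-rank approximation of PSD matrices is developed in~\cite{mw17,bcw20}, and~\cite{bmr26} approximates eigenvectors from sampled columns. All of these algorithms are randomized. Deterministic column selection with strong guarantees is known~\cite{gs12,bdm14}, but those methods use the whole matrix. Our adaptive lower bounds plant all-ones blocks, as in~\cite{mw17,bdm+24}.

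\paragraph{Spectral Sparsification.}
Batson, Spielman and Srivastava~\cite{bss12} introduced the barrier method for sparsifying a sum of rank-one matrices. Cohen, Nelson and Woodruff~\cite{cnw16} replaced the dimension in their bound by the stable rank, and that result would be enough for our query bounds. To obtain $O(nk^2)$ time, we instead take the randomized online barrier method of Cohen, Musco and Pachocki~\cite{cmp16} and derandomize it by conditional expectations. We give the full proof. Deterministic subsets that preserve the cost of all rank-$k$ projections are due to~\cite{cem+15}, and Lemma~\ref{lem:reduce} is a variant of their construction. The error scale $\frac1k\sum_{j>k}\sigma_j$ is the one used by Frequent Directions~\cite{glpw16} and by ridge leverage score sampling~\cite{cmm17}.

\paragraph{Merge and Reduce.}
Compressing groups and merging the results is a classical technique~\cite{bs80}. Chazelle and Matou\v{s}ek~\cite{cm96} used it with summable errors to obtain linear-time derandomizations in geometry. It has been applied to deterministic coresets for explicitly given vectors~\cite{fvr16} and to randomized kernel dictionaries~\cite{clv17}. Dividing a ridge term among PSD summands appears in~\cite{akk+20,syz24}, where the summands are the terms of a Taylor series. We show that a scheme of this kind can run on small principal submatrices alone, with each group computing its own share of the ridge, at a total cost that is optimal.

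\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:tech} explains the ideas. Section~\ref{sec:main} contains the algorithms and the formal statements, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Preliminary}\label{sec:prelim}

Let $[n]:=\{1,\dots,n\}$. For $T\subseteq[n]$, the vector ${\bf 1}_T$ is the indicator of $T$, and $I_T:=\diag({\bf 1}_T)$. For a matrix $M$, we write $\|M\|$ for the spectral norm, $\|M\|_{S_p}$ for the $\ell_p$ norm of the singular values, $M^\dagger$ for the pseudo-inverse, and $M_{S,T}$ for a submatrix. A star stands for all indices. The Loewner order is $\preceq$, and $\pm M\preceq N$ means $-N\preceq M\preceq N$. Every projection is orthogonal. The notation $\wt O$ hides logarithmic factors.

For a PSD matrix $M$, let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be its eigenvalues, continued by zeros. Let $[M]_k$ be the truncation of its eigendecomposition to the $k$ largest eigenvalues, and define
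\begin{align*}
\tail_k(M):=\sum_{j>k}\sigma_j(M).
\end{align*}

In the analysis we fix $\Phi:=K^{1/2}$, with columns $\phi_1,\dots,\phi_n$, so that $K_{i,j}=\langle\phi_i,\phi_j\rangle$. The algorithms never see these vectors. Running times count exact real operations, with unit cost for a query and cost $O(g^3)$ for the eigendecomposition of a $g\times g$ matrix. The query bounds do not depend on this convention.

\section{Technique Overview}\label{sec:tech}

Section~\ref{sub:bounded} treats bounded entries, and Section~\ref{sub:general} treats a general spectrum. Section~\ref{sub:logs} explains why no logarithms appear. Section~\ref{sub:lower} describes the lower bounds.

\subsection{A Particular Case: Bounded Entries}\label{sub:bounded}

A sparse approximation of $K$ cannot beat $n/\epsilon^2$, so we sparsify the covariance $C:=\sum_i\phi_i\phi_i^\top$ instead. Suppose that weights supported on a set $S$ satisfy
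\begin{align}\label{eq:goal}
\sum_{i\in S}w_i\phi_i\phi_i^\top\succeq\tfrac12C-\tfrac\lambda2I .
\end{align}
The left side vanishes on vectors orthogonal to $\{\phi_i\}_{i\in S}$. Hence $C$ is at most $\lambda$ on those vectors, which is equivalent to $\|K-\nys{S}\|\le\lambda$.

The advantage of $C$ is that it is a sum over data points, with no cross terms. Split $[n]$ into arbitrary groups $G$, so that $C=\sum_GC_G$. The block $K_{G,G}$ determines the vectors of group $G$ up to an isometry, so it is all we need in order to sparsify $C_G$.

For $\lambda=\epsilon n$, give group $G$ the ridge $\epsilon\tr(C_G)$. These ridges add up to at most $\lambda$, and each group has effective dimension at most $1/\epsilon$ at its own ridge. A group whose size is a large multiple of $1/\epsilon$ can therefore be halved with small distortion. Halving all groups costs $O(n/\epsilon)$ queries. We then regroup the survivors and repeat.

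\subsection{General Case: Splitting the Ridge}\label{sub:general}

Now the target is $\lambda=\tail_k(K)/k$, which the algorithm does not know. An equal split can fail because the groups are not random, and one group may contain much of the tail. We let each group choose the ridge
\begin{align*}
\mu_G:=\tail_k(C_G)/k .
\end{align*}
At this ridge its effective dimension is at most $2k$. The function $\tail_k$ is a minimum of linear functions, so it is superadditive, and $\sum_G\mu_G\le\tail_k(C)/k$ for every partition.

One difficulty remains. Reweighting could inflate the tail that later levels see, because a spectral error of $\mu I$ says little about a trace in high dimension. We append one coordinate to each vector, which records its distance from the top-$k$ subspace of its group. Preserving this coordinate controls the cost of every rank-$k$ projection, including the unknown global one.

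\subsection{Avoiding Logarithmic Factors}\label{sub:logs}

Halving with distortion $\eta$ needs groups of size $\Theta(k/\eta^2)$, and distortions add over the levels. We use $\eta_l=\Theta(1/(l+1)^2)$ at level $l$. The total distortion is then a constant. Only $n/2^l$ points reach level $l$, so the total number of queries is $O(nk\sum_l(l+1)^4/2^l)=O(nk)$.

Inside a group of size $g$, we visit each vector once and either drop it or keep it with a prescribed weight. The choice minimizes a potential, which is the number of vectors kept so far plus an upper estimate of the number still to be kept. All updates have rank one, so the group takes $O(g^3)$ time.

\subsection{Lower Bounds}\label{sub:lower}

Let $X$ be the adjacency matrix of a fixed query graph of maximum degree $D$. The matrices $X+I$ and ${\bf 1}{\bf 1}^\top$ agree on all queries, but the first need not be PSD. Adding $|X|:=(X^2)^{1/2}$ to both repairs this, and raises each diagonal entry by at most $\sqrt D$. After scaling, we have two indistinguishable PSD inputs at distance about $n/\sqrt D$.

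This construction needs the query graph in advance. Against an adaptive algorithm, we answer according to $I$ or $0$ and plant all-ones blocks on unread entries afterwards.

\section{Main Result}\label{sec:main}

Algorithm~\ref{alg:sparsify} sparsifies explicitly given vectors. Algorithm~\ref{alg:reduce} applies it to one group, using only entries of $K$. Algorithm~\ref{alg:main} is the complete method.

\begin{algorithm}[!ht]
\caption{Sparsifying a sum of rank-one matrices.}\label{alg:sparsify}
\begin{algorithmic}[1]
\Procedure{Sparsify}{$v_1,\dots,v_g\in\R^h,\ \gamma\in(0,1]$} \Comment{Lemma~\ref{lem:sparsify}}
\State $X^+\gets\gamma I$, \quad $X^-\gets\gamma I$, \quad $W\gets\sum_iv_iv_i^\top$
\For{$i=1\to g$}
\State $W\gets W-v_iv_i^\top$
\State $q\gets\min\{1,\frac2\gamma v_i^\top((X^+)^{-1}+(X^-)^{-1})v_i\}$
\State Write $X^\pm(s):=X^\pm+(\gamma\pm(s-1))v_iv_i^\top$
\If{$q\in\{0,1\}$}
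\State $s_i\gets q$
\Else
\State $s_i\gets\arg\min_{s\in\{0,1/q\}}\ {\bf 1}[s\ne0]+\frac2\gamma\tr\big(W(X^+(s)^{-1}+X^-(s)^{-1})\big)$
\EndIf
\State $X^+\gets X^+(s_i)$, \quad $X^-\gets X^-(s_i)$
\EndFor
\State \Return $(s_1,\dots,s_g)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Reducing one weighted group.}\label{alg:reduce}
\begin{algorithmic}[1]
\Procedure{Reduce}{$G\subseteq[n],\ w\in\R_{>0}^G,\ k,\ \eta\in(0,1]$} \Comment{Lemma~\ref{lem:reduce}}
\State Query $K_{G,G}$ and set $H_{i,j}\gets\sqrt{w_iw_j}K_{i,j}$ for $i,j\in G$
\State Compute the eigendecomposition $H=\sum_{j=1}^r\sigma_ju_ju_j^\top$, with $\sigma_1\ge\dots\ge\sigma_r>0$
\State $\tau\gets\sum_{j>k}\sigma_j$, \quad $\mu\gets\tau/k$
\For{$i\in G$}
\State $a_i\gets\big(\sqrt{\sigma_j/(\sigma_j+\mu)}\cdot u_{j,i}\big)_{j\in[r]}$
\State $t_i\gets(\tau^{-1}\sum_{j>k}\sigma_ju_{j,i}^2)^{1/2}$ if $\tau>0$, and $t_i\gets0$ otherwise
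\State $v_i\gets(a_i,t_i)\in\R^{r+1}$
\EndFor
\State $s\gets\textsc{Sparsify}((v_i)_{i\in G},\eta/2)$
\State \Return $((s_iw_i)_{i\in G},\ \mu)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Deterministic Nystr\"om approximation. Here $\eta_l:=\frac1{10(l+1)(l+2)}$ and $g_l:=96k/\eta_l^2$.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{DeterministicNystrom}{$K\in\R^{n\times n},\ k$} \Comment{Theorem~\ref{thm:main}}
\State $S\gets[n]$, \quad $w\gets{\bf 1}_{[n]}$, \quad $b\gets0$, \quad $l\gets0$
\While{$|S|\ge g_l$}
\State Partition $S$ into groups with sizes in $[g_l,2g_l)$
\For{each group $G$}
\State $(w_G,\mu)\gets\textsc{Reduce}(G,w_G,k,\eta_l)$, \quad $b\gets b+\eta_l\mu$
\EndFor
\State $S\gets\{i:w_i>0\}$, \quad $l\gets l+1$
\EndWhile
\State $(w_S,\mu)\gets\textsc{Reduce}(S,w_S,k,1/5)$, \quad $b\gets b+\mu/5$ \label{line:last}
\State $S\gets\{i:w_i>0\}$, \quad $\beta\gets3b/2$
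\State Query $K_{*,S}$ and set $Z\gets K_{*,S}(K_{S,S}^\dagger)^{1/2}$
\State \Return $(S,Z,\beta)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result for Nystr\"om Approximation]\label{thm:main}
Let $K\in\R^{n\times n}$ be PSD and let $k$ be a positive integer. Algorithm~\ref{alg:main} is deterministic, makes $O(nk)$ queries and takes $O(nk^2)$ time. It returns a set $S$ with $|S|\le1200k$, a matrix $Z\in\R^{n\times|S|}$ with $ZZ^\top=\nys{S}$, and a number $\beta$ such that
\begin{align*}
0\preceq K-\nys{S}\preceq\beta I\qquad\text{and}\qquad\beta\le\frac{\tail_k(K)}k .
\end{align*}
\end{theorem}

The output $\beta$ certifies the error, although most of $K$ is never read. This lets us search for the right $k$.

\begin{corollary}[Applications]\label{cor:apps}
Let $K\in\R^{n\times n}$ be PSD, $\lambda>0$ and $\epsilon\in(0,1)$. Each task below can be done deterministically with $O(n\kappa)$ queries and $O(n\kappa^2)$ time, using a set $S$ of $O(\kappa)$ columns.
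\begin{enumerate}
\item With $\kappa=1/\epsilon$: achieve $\|K-\nys{S}\|\le\epsilon n$, if the entries of $K$ lie in $[-1,1]$.
\item With $\kappa=1+d_\lambda$: achieve $\|K-\nys{S}\|\le\lambda$.
\item With $\kappa=1+d_\lambda/\epsilon$: given $y\in\R^n$, compute $\wh\alpha$ with $\|\wh\alpha-\alpha\|_2\le\epsilon\|\alpha\|_2$, where $\alpha:=(K+\lambda I)^{-1}y$.
\item With $\kappa=k/\epsilon$: compute $Z$ such that, for all $c\ge1$, every $c$-approximate $k$-means clustering of the rows of $Z$ is a $c(1+\epsilon)$-approximate kernel $k$-means clustering for $K$.
\end{enumerate}
The value $d_\lambda$ is not needed as input.
\end{corollary}

The next theorem concerns estimating $\|K\|$. It applies to Definition~\ref{def:spectral} because $\|\wt K\|$ is such an estimate.

\begin{theorem}[Lower Bounds for PSD Matrices]\label{thm:lower}
Let $n\ge16$ and $0<\epsilon\le1/16$. Suppose a deterministic algorithm estimates $\|K\|$ to within $\epsilon n$ for every PSD $K\in[-1,1]^{n\times n}$.
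\begin{enumerate}
\item On some input it makes more than $\min\{n/(64\epsilon),\,n^2/64\}$ queries.
\item If it is non-adaptive, it makes more than $\min\{n/(1024\epsilon^2),\,n^2/64\}$ queries.
\end{enumerate}
\end{theorem}

\begin{theorem}[Main Result for Low-Rank Approximation]\label{thm:lowrank}
Let $1\le p<\infty$, $k\in[n]$ and $\epsilon\in(0,1)$. Consider the task of finding, for a PSD matrix $K\in\R^{n\times n}$, a matrix $B$ of rank at most $k$ with
\begin{align*}
\|K-B\|_{S_p}\le(1+\epsilon)\|K-[K]_k\|_{S_p}.
\end{align*}
\begin{enumerate}
\item A deterministic algorithm does this with $O(n^{2-1/p}k^{1/p}/\epsilon)$ queries, and its output is PSD.
\item If $\epsilon\le1/72$ and $k\le\epsilon n$, every deterministic algorithm needs more than $n^{2-1/p}(k/\epsilon)^{1/p}/288$ queries on some input.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower Bound for Indefinite Matrices]\label{thm:indefinite}
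Let $n^{-1/4}\le\epsilon\le1/16$. Suppose an adaptive deterministic algorithm estimates $\|A\|$ to within $\epsilon\max\{n,\|A\|_{S_1}\}$ for every symmetric $A\in[-1,1]^{n\times n}$. Then it makes more than $10^{-6}n/\epsilon^4$ queries on some input.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Spectral approximation of a bounded kernel matrix takes $\Theta(n/\epsilon)$ deterministic queries with adaptivity and $\Theta(n/\epsilon^2)$ without it, up to the trivial cap of $n^2$. The adaptive algorithm also adjusts to the effective dimension and certifies its own error. For kernel ridge regression and kernel $k$-means it matches the randomized lower bounds, while for Frobenius low-rank approximation randomness gives a polynomial saving.

Our constants are large, and we have not studied the algorithm in finite precision. For Schatten norms with $p>1$, our bounds are tight in $n$ and $k$ but differ by a factor $(1/\epsilon)^{1-1/p}$. We also do not know how many rounds of adaptivity are necessary. Algorithm~\ref{alg:main} uses $O(\log n)$ rounds, and Theorem~\ref{thm:lower} rules out a single round.

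\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{app:facts} collects basic facts. Section~\ref{app:base} analyzes the reduction of one group, and Section~\ref{app:complete} proves Theorem~\ref{thm:main} by induction over the levels. Section~\ref{app:apps} derives the applications. Section~\ref{app:lower} proves the lower bounds.

\section{Preliminary}\label{app:facts}

We use the inequalities of Weyl and Ky Fan and Cauchy interlacing in their standard forms.

\begin{fact}[Ky Fan]\label{fac:tail}
For PSD $M$, $\tail_k(M)$ is the minimum of $\tr((I-P)M)$ over projections $P$ of rank at most $k$.
\end{fact}

\begin{fact}[Sherman--Morrison]\label{fac:sm}
Let $X\succ0$, let $v$ be a vector, and let $r:=v^\top X^{-1}v$. If $1+cr>0$, then $X+cvv^\top\succ0$ and
\begin{align*}
(X+cvv^\top)^{-1}=X^{-1}-\frac c{1+cr}X^{-1}vv^\top X^{-1}.
\end{align*}
\end{fact}

\begin{fact}\label{fac:nystrom}
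Let $\Pi$ be the projection onto the span of $\{\phi_i\}_{i\in S}$. Then $K-\nys{S}\succeq0$ and
\begin{align*}
\|K-\nys{S}\|=\|(I-\Pi)\Phi\Phi^\top(I-\Pi)\|.
\end{align*}
\end{fact}
\begin{proof}
We have $\Pi=\Phi_{*,S}K_{S,S}^\dagger\Phi_{*,S}^\top$, so $\nys{S}=\Phi^\top\Pi\Phi$. Hence $K-\nys{S}=M^\top M$ for $M:=(I-\Pi)\Phi$, and $\|M^\top M\|=\|MM^\top\|$.
\end{proof}

\section{Deterministic Nystr\"om Approximation: Base Case}\label{app:base}

\subsection{Sparsification by Rank-One Updates}

The barriers and the probability $q$ below follow~\cite{cmp16}. The potential $\Psi$ makes the procedure deterministic.

\begin{lemma}\label{lem:sparsify}
Let $v_1,\dots,v_g\in\R^h$, $V:=\sum_iv_iv_i^\top$ and $\gamma\in(0,1]$. Algorithm~\ref{alg:sparsify} takes $O(gh^2)$ time and returns $s\in\R_{\ge0}^g$ with at most $4\tr(V)/\gamma^2$ nonzero entries, such that
\begin{align*}
\pm\sum_{i=1}^g(s_i-1)v_iv_i^\top\preceq\gamma(V+I).
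\end{align*}
\end{lemma}

\begin{proof}
After step $i$, the algorithm holds the matrices
\begin{align*}
X_i^\pm=\gamma I+\sum_{j\le i}(\gamma\pm(s_j-1))v_jv_j^\top,\qquad W_i=\sum_{j>i}v_jv_j^\top .
\end{align*}
Let $N_i$ be the number of nonzero values among $s_1,\dots,s_i$, and define
\begin{align*}
R_i:=(X_i^+)^{-1}+(X_i^-)^{-1},\qquad\Psi_i:=N_i+\frac2\gamma\tr(W_iR_i).
\end{align*}
We show by induction that $X_i^\pm\succ0$ and $\Psi_i\le\Psi_{i-1}$. At the start, $X_0^\pm=\gamma I\succ0$. Since $q\le\frac2\gamma v_i^\top R_{i-1}v_i$ and $W_{i-1}=W_i+v_iv_i^\top$, we have
\begin{align}\label{eq:pay}
N_{i-1}+q+\frac2\gamma\tr(W_iR_{i-1})\le\Psi_{i-1}.
\end{align}

{\bf The cases $q=0$ and $q=1$.}
If $q=0$, then $v_i=0$ and $s_i=0$, and nothing changes. If $q=1$, then $s_i=1$ and $X_i^\pm=X_{i-1}^\pm+\gamma v_iv_i^\top\succ0$. So $R_i\preceq R_{i-1}$, and Eq.~\eqref{eq:pay} gives $\Psi_i\le\Psi_{i-1}$.

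{\bf The case $0<q<1$.}
For the analysis only, let $s_i$ be $1/q$ with probability $q$ and $0$ otherwise. Fix a sign, and put
\begin{align*}
c:=\gamma\pm(s_i-1),\qquad r:=v_i^\top(X_{i-1}^\pm)^{-1}v_i\le v_i^\top R_{i-1}v_i=\gamma q/2 .
\end{align*}
Both outcomes have $|s_i-1|\le1/q$, so $1+cr\ge1-r/q\ge1/2$. By Fact~\ref{fac:sm}, $X_i^\pm\succ0$ in both outcomes. Moreover, $\E[c]=\gamma$ and $\E[c^2]=\gamma^2+1/q-1\le1/q$. Therefore
\begin{align*}
\E\Big[\frac c{1+cr}\Big]=\E[c]-\E\Big[\frac{c^2r}{1+cr}\Big]\ge\gamma-\frac{2r}q\ge0,
\end{align*}
where the first step is an identity, the second step uses $1+cr\ge1/2$ and the two moments, and the last step uses $r\le\gamma q/2$.

Applying Fact~\ref{fac:sm} to each sign gives $\E[R_i]\preceq R_{i-1}$. Together with $\E[N_i]=N_{i-1}+q$ and Eq.~\eqref{eq:pay}, this gives $\E[\Psi_i]\le\Psi_{i-1}$. The algorithm chooses the outcome with the smaller $\Psi_i$, so $\Psi_i\le\Psi_{i-1}$.

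{\bf Correctness.}
At the end, $N_g=\Psi_g\le\Psi_0=4\tr(V)/\gamma^2$. The conditions $X_g^+\succ0$ and $X_g^-\succ0$ give the two matrix inequalities.

{\bf Running time.}
We maintain $W$ and the two inverses by rank-one updates. An update takes $O(h^2)$ time, and so does the trace of a product of two $h\times h$ matrices. Each step performs a constant number of these operations.
\end{proof}

\subsection{Reducing One Group}

\begin{lemma}\label{lem:reduce}
Let $G\subseteq[n]$, $w\in\R_{>0}^G$, $\eta\in(0,1]$ and $C:=\sum_{i\in G}w_i\phi_i\phi_i^\top$. Algorithm~\ref{alg:reduce} makes at most $|G|^2$ queries and takes $O(|G|^3)$ time. It returns $\mu=\tail_k(C)/k$ and weights $w'\ge0$ with at most $48k/\eta^2$ nonzero entries. The matrix $C':=\sum_{i\in G}w_i'\phi_i\phi_i^\top$ satisfies the following.
\begin{enumerate}
\item $\pm(C'-C)\preceq\eta(C+\mu I)$.
\item $\tr((I-P)C')\le(1+5\eta)\tr((I-P)C)$ for every projection $P$ of rank at most $k$.
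\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ have columns $y_i:=\sqrt{w_i}\phi_i$ for $i\in G$. Then $Y^\top Y=H$ and $YY^\top=C$. So there are orthonormal vectors $z_1,\dots,z_r$ with
\begin{align*}
Y=\sum_{j=1}^r\sqrt{\sigma_j}z_ju_j^\top,\qquad C=\sum_{j=1}^r\sigma_jz_jz_j^\top .
\end{align*}
In particular, $\tau=\tail_k(C)=k\mu$. Write $\Delta:=C'-C=\sum_i(s_i-1)y_iy_i^\top$.

{\bf Size and cost.}
The $u_j$ are orthonormal, so
\begin{align}\label{eq:whitened}
\sum_{i\in G}a_ia_i^\top=\diag\Big(\frac{\sigma_j}{\sigma_j+\mu}\Big)_{j\in[r]}\preceq I,\qquad\sum_{i\in G}t_i^2\le1 .
\end{align}
If $\tau>0$, the diagonal matrix has trace at most $k+\tau/\mu=2k$. If $\tau=0$, its trace is $r\le k$. Hence $\sum_i\|v_i\|_2^2\le3k$, and Lemma~\ref{lem:sparsify} with $\gamma=\eta/2$ leaves at most $48k/\eta^2$ nonzero weights. The algorithm reads only $K_{G,G}$, and the time bound follows from $r\le|G|$.

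{\bf Proof of Part 1.}
Restrict the inequality of Lemma~\ref{lem:sparsify} to the first $r$ coordinates, and then to the last coordinate. With Eq.~\eqref{eq:whitened}, we get
\begin{align}\label{eq:blocks}
\pm\sum_i(s_i-1)a_ia_i^\top\preceq\eta I,\qquad\sum_i(s_i-1)t_i^2\le\eta .
\end{align}
Let $F$ have columns $\sqrt{\sigma_j+\mu}\,z_j$ for $j\in[r]$. Then $y_i=Fa_i$ and $FF^\top\preceq C+\mu I$. Multiplying the first inequality by $F$ on the left and $F^\top$ on the right gives $\pm\Delta\preceq\eta(C+\mu I)$.

{\bf Proof of Part 2.}
Let $P_0:=\sum_{j\le\min\{k,r\}}z_jz_j^\top$. Then $\tr((I-P_0)C)=\tau$ and $\|(I-P_0)y_i\|_2^2=\tau t_i^2$. By Eq.~\eqref{eq:blocks},
\begin{align}\label{eq:local_tail}
\tr((I-P_0)\Delta)\le\eta\tau .
\end{align}
Let $Q$ be the projection onto the sum of the ranges of $P$ and $P_0$. Then $Q-P$ and $Q-P_0$ are projections of rank at most $k$, with $Q-P\preceq I-P$ and $Q-P_0\preceq I-P_0$. We have
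\begin{align*}
\tr((I-P)\Delta)
=&~\tr((I-P_0)\Delta)+\tr((Q-P)\Delta)-\tr((Q-P_0)\Delta)\\
\le&~\eta\tau+\eta\big(\tr((I-P)C)+k\mu\big)+\eta(\tau+k\mu)\\
=&~\eta\tr((I-P)C)+4\eta\tau\\
\le&~5\eta\tr((I-P)C),
\end{align*}
where the first step is linearity, the second step uses Eq.~\eqref{eq:local_tail} and both sides of Part 1, the third step uses $k\mu=\tau$, and the last step uses Fact~\ref{fac:tail}.
\end{proof}

\section{Deterministic Nystr\"om Approximation: Complete Algorithm}\label{app:complete}

\subsection{Induction over the Levels}

In iteration $l$ of the while loop, every group has at least $g_l$ points. By Lemma~\ref{lem:reduce}, it keeps at most $48k/\eta_l^2=g_l/2$ of them. So $|S|$ drops by at least half, and the loop ends after some number $L\ge0$ of iterations.

We regard Line~\ref{line:last} as level $L$, which has a single group. Let $\theta_l$ be the accuracy used at level $l$, so that $\theta_l=\eta_l$ for $l<L$ and $\theta_L=1/5$. Put $\xi_l:=\sum_{j<l}\theta_j$. Since $\sum_{l\ge0}\eta_l=1/10$, we have
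\begin{align}\label{eq:xi}
\xi_l\le1/10\quad\text{for }l\le L,\qquad\xi_{L+1}\le3/10 .
\end{align}
Let $S_l$, $b_l$ and $C_l$ be the values of $S$, $b$ and $\sum_iw_i\phi_i\phi_i^\top$ just before level $l$. The index $L+1$ refers to their final values. Note that $C_0=\Phi\Phi^\top$ has the same eigenvalues as $K$.

\begin{lemma}[Level Invariants]\label{lem:induction}
Let $\tau_*:=\tail_k(K)$, and let $P$ be a projection of rank at most $k$ with $\tr((I-P)C_0)=\tau_*$. For every $0\le l\le L+1$:
\begin{enumerate}
\item $\tr((I-P)C_l)\le\exp(5\xi_l)\,\tau_*$.
\item $b_l\le2\xi_l\tau_*/k$.
\item $C_l\succeq(1-\xi_l)C_0-b_lI$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three statements hold for $l=0$. Assume them for some $l\le L$. Let $C_G$, $C_G'$ and $\mu_G$ be the quantities of Lemma~\ref{lem:reduce} for the groups $G$ of level $l$. Then
\begin{align*}
C_l=\sum_GC_G,\qquad C_{l+1}=\sum_GC_G',\qquad b_{l+1}=b_l+\theta_l\sum_G\mu_G .
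\end{align*}

{\bf Proof of Part 1.}
Summing Part 2 of Lemma~\ref{lem:reduce} over the groups gives
\begin{align*}
\tr((I-P)C_{l+1})\le(1+5\theta_l)\tr((I-P)C_l)\le\exp(5\xi_{l+1})\,\tau_* .
\end{align*}

{\bf Proof of Part 2.}
The ridges of the groups satisfy
\begin{align*}
k\sum_G\mu_G=\sum_G\tail_k(C_G)\le\sum_G\tr((I-P)C_G)\le\exp(1/2)\,\tau_*\le2\tau_*,
\end{align*}
where the second step uses Fact~\ref{fac:tail}, and the third step uses statement 1 for $l$ and Eq.~\eqref{eq:xi}. Hence $b_{l+1}\le b_l+2\theta_l\tau_*/k\le2\xi_{l+1}\tau_*/k$.

{\bf Proof of Part 3.}
We have
\begin{align*}
C_{l+1}\succeq&~(1-\theta_l)C_l-\theta_l\sum_G\mu_GI\\
\succeq&~(1-\theta_l)(1-\xi_l)C_0-b_{l+1}I\\
\succeq&~(1-\xi_{l+1})C_0-b_{l+1}I,
\end{align*}
where the first step sums Part 1 of Lemma~\ref{lem:reduce}, the second step uses statement 3 for $l$ and $b_l\ge0$, and the last step uses $C_0\succeq0$.
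\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Correctness.}
The last level uses accuracy $1/5$, so $|S|\le48\cdot25k=1200k$. The identity $ZZ^\top=\nys{S}$ holds by the definition of $Z$. By Lemma~\ref{lem:induction} and Eq.~\eqref{eq:xi},
\begin{align*}
\beta=\tfrac32b_{L+1}\le0.9\,\tau_*/k,\qquad C_{L+1}\succeq0.7\,C_0-b_{L+1}I .
\end{align*}
Let $x$ be a unit vector orthogonal to $\phi_i$ for all $i\in S$. Then $x^\top C_{L+1}x=0$, so $x^\top C_0x\le b_{L+1}/0.7\le\beta$. Fact~\ref{fac:nystrom} now gives $0\preceq K-\nys{S}\preceq\beta I$.

{\bf Number of queries.}
For each $l\le L$ we have $|S_l|\le n/2^l$, and every group of level $l$ has fewer than $2g_l=O(k(l+1)^4)$ points. So the calls to \textsc{Reduce} make at most
\begin{align*}
\sum_{l=0}^L2g_l|S_l|=O\Big(nk\sum_{l\ge0}\frac{(l+1)^4}{2^l}\Big)=O(nk)
\end{align*}
queries. Reading $K_{*,S}$ takes $O(nk)$ more.

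{\bf Running time.}
In the same way, the calls to \textsc{Reduce} take time
\begin{align*}
O\Big(\sum_{l=0}^Lg_l^2|S_l|\Big)=O\Big(nk^2\sum_{l\ge0}\frac{(l+1)^8}{2^l}\Big)=O(nk^2).
\end{align*}
Forming $Z$ takes $O(|S|^3+n|S|^2)=O(nk^2)$ time, since $|S|\le n$.
\end{proof}

\section{Applications}\label{app:apps}

In this section $\wt K:=ZZ^\top$ and $E:=K-\wt K$, so that $0\preceq E\preceq\beta I$.

\subsection{Kernel Ridge Regression and Clustering}

Parts 3 and 4 use the reductions of~\cite{mm17}, which we repeat for completeness.

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
{\bf Proof of Part 1.}
Take $k=\lceil1/\epsilon\rceil$ and use $\tail_k(K)\le\tr(K)\le n$.

{\bf Proof of Part 2.}
Run Algorithm~\ref{alg:main} for $k=1,2,4,\dots$ until it returns $\beta\le\lambda$. Suppose $k\ge2d_\lambda$. Each eigenvalue above $\lambda$ contributes more than $1/2$ to $d_\lambda$, so $\sigma_j(K)\le\lambda$ for all $j>k$. Hence
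\begin{align*}
\tail_k(K)\le\sum_{j>k}\frac{2\lambda\,\sigma_j(K)}{\sigma_j(K)+\lambda}\le2\lambda d_\lambda\le\lambda k .
\end{align*}
The search therefore stops at some $k\le\max\{1,4d_\lambda\}$. The cost bounds of the runs form a geometric series.

{\bf Proof of Part 3.}
Apply Part 2 at level $\epsilon\lambda$, noting that $d_{\epsilon\lambda}\le d_\lambda/\epsilon$. Return
\begin{align*}
\wh\alpha:=(\wt K+\lambda I)^{-1}y=\lambda^{-1}\big(y-Z(Z^\top Z+\lambda I)^{-1}Z^\top y\big),
\end{align*}
which takes $O(n\kappa^2)$ time. Since $y=(\wt K+\lambda I)\alpha+E\alpha$, we have $\wh\alpha-\alpha=(\wt K+\lambda I)^{-1}E\alpha$. This vector has norm at most $\lambda^{-1}\cdot\epsilon\lambda\|\alpha\|_2$.

{\bf Proof of Part 4.}
Run Algorithm~\ref{alg:main} with parameter $\lceil k/\epsilon\rceil$, so that $k\beta\le\epsilon\tail_k(K)$. Identify a clustering with the projection $P$ onto the span of its cluster indicators, which has rank at most $k$. Its $k$-means cost on points with Gram matrix $M$ is $\cost_M(P)=\tr((I-P)M)$. Let $P_*$ be optimal for $K$, and let $P$ be $c$-approximate for $\wt K$. Then
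\begin{align*}
\cost_K(P)\le&~\cost_{\wt K}(P)+\tr(E)\\
\le&~c\big(\cost_{\wt K}(P_*)+\tr(E)\big)\\
=&~c\big(\cost_K(P_*)+\tr(P_*E)\big)\\
\le&~c(1+\epsilon)\cost_K(P_*),
\end{align*}
where the first step uses $E\succeq0$, the second step uses the choice of $P$ and $c\ge1$, the third step uses $K=\wt K+E$, and the last step uses $\tr(P_*E)\le k\beta$ and Fact~\ref{fac:tail}.
\end{proof}

\subsection{Low-Rank Approximation}

\begin{lemma}\label{lem:truncate}
Let $\wt K\succeq0$ and $0\preceq K-\wt K\preceq\beta I$, and let $B:=[\wt K]_k$. For all $1\le p<\infty$,
\begin{align*}
\|K-B\|_{S_p}\le\|K-[K]_k\|_{S_p}+k^{1/p}\beta .
\end{align*}
\end{lemma}

\begin{proof}
The matrix $K-B=(\wt K-B)+E$ is PSD. Define $\delta_j:=\sigma_j(K-B)-\sigma_{j+k}(K)$. Since $B$ has rank at most $k$, Weyl's inequality gives $\delta_j\ge0$. It also gives
\begin{align*}
\sigma_j(K-B)\le\sigma_{j+k}(\wt K)+\beta\le\sigma_{j+k}(K)+\beta,
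\end{align*}
so $\delta_j\le\beta$. Taking traces,
\begin{align*}
\sum_j\delta_j=\tr(K)-\tr(B)-\tail_k(K)=\sum_{j\le k}\big(\sigma_j(K)-\sigma_j(\wt K)\big)\le k\beta .
\end{align*}
Hence $\|\delta\|_p^p\le k\beta^p$, and the triangle inequality in $\ell_p$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:lowrank}]
Run Algorithm~\ref{alg:main} with $k':=\lceil n^{1-1/p}k^{1/p}/\epsilon\rceil\ge k$, and return $[\wt K]_k$. This takes $O(nk')$ queries. By H\"older's inequality,
\begin{align*}
\beta\le\frac{\tail_k(K)}{k'}\le\frac{n^{1-1/p}\|K-[K]_k\|_{S_p}}{k'}\le\epsilon k^{-1/p}\|K-[K]_k\|_{S_p}.
\end{align*}
Lemma~\ref{lem:truncate} gives the claim.
\end{proof}

\section{Lower Bounds}\label{app:lower}

Consider one run of a deterministic algorithm. The algorithm gives the same output on every input that agrees with the answers of this run. The \emph{degree} of $i\in[n]$ is the number of $j$ such that $\{i,j\}$ was queried. A set is \emph{independent} if no pair of distinct elements in it was queried.

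\begin{fact}\label{fac:light}
Suppose the run makes at most $nD/4$ queries, where $D>0$. Call an index \emph{light} if its degree is at most $D$. Then at least $n/2$ indices are light. Every set of $N$ light indices contains an independent set of size at least $N/(D+1)$.
\end{fact}
\begin{proof}
The degrees sum to at most $nD/2$, which gives the first claim. For the second, repeatedly pick an index and discard its at most $D$ neighbors.
\end{proof}

\subsection{Spectral Approximation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf Proof of Part 1.}
We may assume $\epsilon\ge1/n$, because an algorithm for smaller $\epsilon$ also works for $\epsilon=1/n$. Suppose the run on $I$ makes at most $n/(64\epsilon)$ queries. Apply Fact~\ref{fac:light} with $D:=1/(16\epsilon)\ge1$. There is an independent set $T$ with
\begin{align*}
|T|\ge\frac n{2(D+1)}\ge4\epsilon n .
\end{align*}
The matrix $K:=I-I_T+{\bf 1}_T{\bf 1}_T^\top$ is PSD, has entries in $\{0,1\}$, and agrees with $I$ on all queries. But $\|K\|-\|I\|\ge4\epsilon n-1>2\epsilon n$, so the common output is wrong on one of the two inputs.

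{\bf Proof of Part 2.}
Let $D:=\min\{1/(256\epsilon^2),\,n/16\}$, and suppose the fixed query set has at most $nD/4$ elements. Let $T$ be the set of light indices. Define $X\in\{0,1\}^{n\times n}$ by setting $X_{i,j}=1$ exactly when $i,j$ are distinct elements of $T$ and $\{i,j\}$ is queried. With $|X|:=(X^2)^{1/2}$, put
\begin{align*}
K_0:=8\epsilon\big(|X|+X+I_T\big),\qquad K_1:=8\epsilon\big(|X|+{\bf 1}_T{\bf 1}_T^\top\big).
\end{align*}

Both matrices are PSD, since $|X|\succeq0$ and $|X|+X\succeq0$. Their difference $8\epsilon({\bf 1}_T{\bf 1}_T^\top-I_T-X)$ vanishes on the diagonal and on every queried pair. For the standard basis vector $e_i$, Cauchy--Schwarz gives
\begin{align*}
e_i^\top|X|e_i\le\big\||X|e_i\big\|_2=\sqrt{(X^2)_{i,i}}\le\sqrt D .
\end{align*}
So all diagonal entries of $K_0$ and $K_1$ are at most $8\epsilon(\sqrt D+1)\le1$. As the matrices are PSD, all their entries lie in $[-1,1]$.

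Finally, $\|X\|\le D$ because every row of $X$ sums to at most $D$. Hence
\begin{align*}
\|K_1\|-\|K_0\|\ge8\epsilon\big(|T|-2D-1\big)\ge8\epsilon\Big(\frac n2-\frac n8-\frac n{16}\Big)>2\epsilon n,
\end{align*}
where the second step uses $|T|\ge n/2$, $D\le n/16$ and $n\ge16$. The algorithm errs on $K_0$ or on $K_1$.
\end{proof}

\subsection{Low-Rank Approximation}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:lowrank}]
Let $h:=\lceil8(\epsilon n/k)^{1/p}\rceil$. Since $\epsilon n/k\ge1$ and $\epsilon\le1/72$, we have
\begin{align*}
8\le h\le9(\epsilon n/k)^{1/p},\qquad2kh\le18\epsilon n\le n/4 .
\end{align*}
Put $D:=n/(8h)\ge1$. Then $nD/4\ge n^{2-1/p}(k/\epsilon)^{1/p}/288$. Suppose the run on $I$ makes at most $nD/4$ queries and outputs $B$. Let $Q$ be the projection onto the column space of $B$, so that $\tr(Q)\le k$.

{\bf Step 1: the second input.}
By Fact~\ref{fac:light}, every set of at least $n/4$ light indices contains an independent set of size $h$, because $n/(4(D+1))\ge n/(8D)=h$. Since $2kh\le n/4$, we can successively choose $2k$ disjoint independent sets $T_1,\dots,T_{2k}$ of size $h$.

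The vectors $u_j:={\bf 1}_{T_j}/\sqrt h$ are orthonormal, so $\sum_{j\le2k}\|Qu_j\|_2^2\le k$. After reordering, $\sum_{j\le k}\|Qu_j\|_2^2\le k/2$. Define
\begin{align*}
K:=I-\sum_{j\le k}I_{T_j}+h\sum_{j\le k}u_ju_j^\top .
\end{align*}
This matrix is PSD and agrees with $I$ on all queries, so the algorithm outputs $B$ on it. Its nonzero eigenvalues are $h$, with multiplicity $k$, and $1$, with multiplicity $n-kh$. Hence $\|K-[K]_k\|_{S_p}^p=n-kh$.

{\bf Step 2: the error of $B$.}
Let $M:=(I-Q)K(I-Q)$. Since $(I-Q)B=0$, we have $M=(I-Q)(K-B)(I-Q)$, and so $\|K-B\|_{S_p}\ge\|M\|_{S_p}$.

By interlacing, $\sigma_j(M)\ge\sigma_{j+k}(K)\ge1$ for $j\le n-kh$. Also,
\begin{align*}
M\succeq h\sum_{j\le k}(I-Q)u_ju_j^\top(I-Q),
\end{align*}
and the right side has rank at most $k$ and trace at least $hk/2$. So $\sum_{j\le k}\sigma_j(M)\ge hk/2$. Therefore
\begin{align*}
\|K-B\|_{S_p}^p\ge&~k(h/2)^p+(n-kh-k)\\
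\ge&~k(h/4)^p+(n-kh)\\
\ge&~2^p\epsilon n+(n-kh)\\
>&~(1+\epsilon)^p(n-kh),
\end{align*}
where the first step applies convexity to the $k$ largest eigenvalues, the second step uses $(h/2)^p\ge2(h/4)^p\ge(h/4)^p+1$, the third step uses the definition of $h$, and the last step uses $(1+\epsilon)^p\le1+(2^p-1)\epsilon$. So $B$ is not a valid output for $K$.
\end{proof}

\subsection{Indefinite Matrices}

\begin{proof}[Proof of Theorem~\ref{thm:indefinite}]
Let $D:=4\cdot10^{-6}/\epsilon^4$. Since $\epsilon\ge n^{-1/4}$, we have $D\le n/4$ and $\epsilon^2n\ge1$. Suppose the run on the zero matrix makes at most $nD/4$ queries. Its output $x$ must satisfy $x\le\epsilon n$.

Let $r:=\lceil73\epsilon^2n\rceil\le74\epsilon^2n\le n/2$, and let $T$ be a set of $r$ light indices. Define $B\in\{0,1\}^{T\times([n]\setminus T)}$ by setting $B_{i,j}=1$ exactly when $\{i,j\}$ was not queried. Listing the indices of $T$ first, put
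\begin{align*}
A:=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix}.
\end{align*}
This matrix vanishes on all queries, so the algorithm outputs $x$ on it.

Every row of $B$ has at most $D\le(n-r)/2$ zeros. Testing $B$ against all-ones vectors gives
\begin{align*}
\|A\|=\|B\|\ge\frac{r(n-r-D)}{\sqrt{r(n-r)}}\ge\frac{\sqrt{r(n-r)}}2\ge\sqrt{\frac{rn}8}>3\epsilon n .
\end{align*}
On the other hand, $B$ is the all-ones matrix minus $r$ matrices, each with a single row of norm at most $\sqrt D=1/(500\epsilon^2)$. Hence
\begin{align*}
\|A\|_{S_1}=2\|B\|_{S_1}\le2\sqrt{r(n-r)}+2r\sqrt D\le n+\frac{148}{500}n\le2n .
\end{align*}
Correctness on $A$ requires $x\ge\|A\|-2\epsilon n>\epsilon n$, a contradiction.
\end{proof}

\end{document}
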